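# Sharp scale conditions for the consistency of cluster methods based on redescending M-estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The local maxima of a redescending M-estimation criterion with scale $s_N$ estimate the local maxima of a limit function $h$. For $q$ parameters and $k$-dimensional residuals, Müller and Garlipp proved consistency when $Ns_N^{q(k+3)+k+4}\to\infty$. We determine how small the scale may be. We assume $s_N\to0$, $Ns_N^k\to\infty$, a centered and decaying score function, and smoothness, moment and anti-concentration conditions. We work on compact subsets of $\{h>0\}$. There $h$ is assumed to have a local maximum and, as in their theorem, the largest eigenvalue of $h''$ is assumed not to vanish at critical points.

If all critical points are maxima, consistency is equivalent to $Ns_N^{k+2}/\log(1/s_N)\to\infty$. If there are other critical points, all nondegenerate, it is equivalent to $Ns_N^{k+4}\to\infty$. If one of them is degenerate, we give a necessary and a sufficient lower bound for $\liminf Ns_N^{k+4}/\log(1/s_N)$, and the two constants agree for real analytic $h$. We also locate the false maxima at the logarithmic thresholds, apart from boundary cases. The results cover multivariate location, classical regression with continuous regressors, and orthogonal regression.

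**Keywords:** M-estimation, consistency, spurious local maxima, kernel density estimation, regression cluster, orthogonal regression.

**AMS Subject classification:** 62 H 30, 62 G 20, 62 G 07, 62 G 35, 62 J 05

## 1 Introduction

Morgenthaler (1990) suggested reading the different local maxima of a redescending M-estimation criterion as different clusters. Müller and Garlipp (2005) gave this method an asymptotic theory that treats location and regression together. They let the scale $s_N$ tend to zero, so that the objective function $H_N$ tends to a function $h$ which is free of the score function. Their main theorem states that the set of local maxima of $H_N$ approaches that of $h$, provided
$$Ns_N^{q(k+3)+k+4}\to\infty .$$
Here $q$ is the number of parameters and $k$ the dimension of a residual. They remark that this condition can be weakened. A small scale is what separates neighboring clusters, so it matters where consistency really ends, and what is estimated beyond that point.

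Most of what is known concerns location, where $H_N$ is a kernel density estimator. Uniform convergence results of the type of Giné and Guillou (2002) make $Ns_N^{k+4}/\log N\to\infty$ sufficient. For densities with nondegenerate critical points, Chen et al. (2016, Theorem 1) bound the probability of a wrong number of modes by $A\exp(-CNs_N^{k+4})$. The number of modes at smaller scales was studied by Mammen et al. (1992), Mammen (1995), Konakov and Mammen (1997) and Geshkovski et al. (2024). In particular, the orders $N^{-1/5}$ and $N^{-1/3}$ appear for $k=1$ in Mammen (1995). For regression, Goldenshluger and Zeevi (2004), Kemp and Santos Silva (2012) and Yao and Li (2014) study the global maximizer of such criteria.

Under the regularity conditions of Section 5, which include $Ns_N^k\to\infty$ and the eigenvalue condition of Müller and Garlipp, we obtain the following classification.

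| Critical points in $\{h>0\}$ other than maxima | Consistency |
|---|---|
| none | holds if and only if $Ns_N^{k+2}/\log(1/s_N)\to\infty$ |
| some, all nondegenerate | holds if and only if $Ns_N^{k+4}\to\infty$ |
| at least one degenerate | holds if $\liminf Ns_N^{k+4}/\log(1/s_N)>\overline\lambda$, fails if it is $<\underline\lambda$ |

The constants $0<\underline\lambda\le\overline\lambda\le\infty$ are explicit, and they coincide for real analytic $h$. No exponent depends on $q$. We also show that, if $Ns_N^{k+2}/\log(1/s_N)\to\lambda<\infty$, the local maxima fill the region $\{\lambda I<q\}$ and stay out of $\{\lambda I>q\}$, where $I$ is an explicit quadratic form in $h'$.

In view of the papers above, we do not claim the second row as new for location. As far as we know, the exact logarithmic condition of the first row, the constants of the third row, the limiting region, and the converse statements for regression are new.

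To show that false maxima exist, we perturb the distribution so that a maximum appears at one of many possible places, and we prove that the sample cannot reveal the perturbation. The truncated second moment bound for averaged likelihood ratios used here comes from minimax testing (see Ingster and Suslina 2003, and also Dümbgen and Spokoiny 2001). Transferring properties from a planted model to the original one is an idea known from Achlioptas and Coja-Oghlan (2008). The argument needs only a decay of correlations like that in Berman (1964). This is important in regression, where each observation affects $H_N$ along a whole hyperplane.

Sections 2, 3 and 4 describe the three models. Section 5 contains the general results, and Section 6 applies them to the choice of the scale. The proofs are collected in Section 7.

## 2 Multivariate data

Let $Z_1,\dots,Z_N\in\mathbb R^k$ be independent with density $h$. Suppose that $h,h',h''$ are bounded and Lipschitz continuous. Writing $s=s_N$, the objective function is
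$$H_N(\theta)=\frac1{Ns^k}\sum_{n=1}^N\rho\Big(\frac{Z_n-\theta}{s}\Big).$$

The following notions are used in all sections. Put $\Theta_+=\{h>0\}$. Let $\mathcal M_0$ be the set of critical points of $h$ in $\Theta_+$, let $\mathcal M$ be the set of local maximum points among them, and let $\mathcal S=\mathcal M_0\setminus\mathcal M$. The set of local maximum points of $H_N$ is $\mathcal M_N$, and $\mathcal U_\delta$ denotes the open $\delta$-neighborhood.

We call $\mathcal M_N$ *consistent* if, for every compact $K\subset\Theta_+$ and every $\delta>0$,
$$P\big(\mathcal M_N\cap K\subset\mathcal U_\delta(\mathcal M)\ \text{ and }\ \mathcal M\cap K\subset\mathcal U_\delta(\mathcal M_N)\big)\to1. \tag{1}$$
If $\mathcal M$ is finite and the sets $\{h\ge1/\eta\}$ are compact, as Müller and Garlipp assume, this is equivalent to the assertion of their Theorem 1.

A point $\theta\in\Theta_+$ is *attained* if $P(\mathcal M_N\cap\mathcal U_\delta(\theta)\ne\emptyset)\to1$ for every $\delta>0$. It is *avoided* if this probability tends to $0$ for some $\delta>0$.

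Two functions $I$ and $J$, defined in Section 5, decide which points are attained. Let $\rho$ be the standard normal density. Then
$$I(\theta)=(4\pi)^{k/2}\frac{|h'(\theta)|^2}{h(\theta)},\qquad J(\theta)=\max_{B\succeq0}\Big\{\operatorname{tr}(Bh''(\theta))-\frac{h(\theta)}{8(4\pi)^{k/2}}\big((\operatorname{tr}B)^2+2\operatorname{tr}B^2\big)\Big\},$$
where $B\succeq0$ means positive semidefinite. If $h''(\theta)$ has exactly one positive eigenvalue $\alpha$, the maximum is reached at a multiple of the corresponding eigenprojection, and $J(\theta)=\frac23(4\pi)^{k/2}\alpha^2/h(\theta)$.

As an example, take $h(x,y)\propto\exp(x^2-x^4-x^2y^2-y^4)$. It has two nondegenerate maxima and a degenerate saddle at the origin, with $\alpha=2h(0)$. Near the origin, the area of $\{|h'|\le t\}$ has order $t^{4/3}$. Theorem 1 then gives consistency if
$$\liminf\frac{Ns^6}{\log(1/s)}>\frac1{16\pi h(0)},$$
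and inconsistency if the reverse strict inequality holds.

## 3 Classical regression

Let $q\ge2$ and $\tilde x=(1,x^\top)^\top\in\mathbb R^q$. With probability $\gamma_l$, $l=1,\dots,L$, an observation satisfies $Y=\tilde X^\top\beta_l+E$, where $X\sim G_l$ and the independent error $E$ has density $f$. Here $k=1$ and
$$H_N(\theta)=\frac1{Ns}\sum_{n=1}^N\rho\Big(\frac{Y_n-\tilde X_n^\top\theta}{s}\Big),\qquad h(\theta)=\sum_l\gamma_l\int f(\tilde x^\top(\theta-\beta_l))\,G_l(dx).$$
In this model $I=\frac12h'^\top\Sigma^{-1}h'$, with
$$\Sigma(\theta)=\int\rho'(v)^2dv\ \sum_l\gamma_l\int\tilde x\tilde x^\top f(\tilde x^\top(\theta-\beta_l))\,G_l(dx).$$

**Lemma 1** *Let $f,f',f''$ be bounded and Lipschitz continuous, and let every $G_l$ have a bounded density and moments of all orders. Then Conditions [3]–[6] of Section 5 hold.*

Normal regressors are therefore allowed, although they violate the boundedness condition of Müller and Garlipp. For a single cluster with normal errors we have $h'(\theta)^\top(\theta-\beta_1)<0$ for $\theta\neq\beta_1$, so $\mathcal S$ is empty and the first row of the table applies.

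## 4 Orthogonal regression

Now $Z=S+E\in\mathbb R^q$, $q\ge2$, where $S$ lies on one of finitely many hyperplanes and $E$ is an independent error. Let $a(\alpha)$ be a smooth local parametrization of the unit sphere with derivative of full rank $q-1$, and put $\theta=(\alpha,b)$. Then $k=1$,
$$H_N(\theta)=\frac1{Ns}\sum_{n=1}^N\rho\Big(\frac{a(\alpha)^\top Z_n-b}{s}\Big),$$
and $h(\theta)$ is the density of $a(\alpha)^\top Z$ at $b$.

Müller and Garlipp treat $a(\alpha)^\top E$ as an additive error. This error changes with $\alpha$, so the additive form gives the law of $H_N(\theta)$ for each fixed $\theta$, but not the law of the random function. Our constants depend on the latter. For this reason Section 5 works with general residuals.

**Lemma 2** *Let $S$ have moments of all orders, and let $E$ have a spherically symmetric density in the Schwartz class, for example a normal one. Then Conditions [3]–[6] of Section 5 hold.*

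The distribution of $S$ may be discrete.

## 5 Consistency and inconsistency in the general case

Let $Z,Z_1,\dots,Z_N$ be independent and identically distributed, and let $\Theta\subset\mathbb R^q$ be open. Let $r(\theta,z)\in\mathbb R^k$ be a residual, with derivative $D(\theta,z)\in\mathbb R^{k\times q}$ in $\theta$. Put
$$H_N(\theta)=\frac1{Ns^k}\sum_{n=1}^N\rho\Big(\frac{r(\theta,Z_n)}s\Big).$$
We suppose that there are finite measures $\nu_{\theta,u}$, $u\in\mathbb R^k$, such that
$$E\chi(r(\theta,Z),Z)=\iint\chi(u,z)\,\nu_{\theta,u}(dz)\,du$$
for all measurable $\chi\ge0$. The total mass $p(\theta,u)$ of $\nu_{\theta,u}$ is the density of the residual, and $h(\theta):=p(\theta,0)$. Let $\mu_{\theta,u}$ be the image of $\nu_{\theta,u}$ under $D(\theta,\cdot)$.

We write $|\cdot|$ for Euclidean norms and put $\phi(v)=(1+|v|)^{-k-2}$. Conditions [3]–[6] below are required for every closed ball $K\subset\Theta$, and $F$, $C$, $\zeta$ may depend on $K$.

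**[1]** $s\to0$ and $Ns^k\to\infty$.

**[2]** $\rho\in C^2$, $\int\rho=1$, $\int v\rho(v)\,dv=0$, and for $j=0,1,2$
$$|\rho^{(j)}(v)|\le C\phi(v),\qquad|\rho^{(j)}(v)-\rho^{(j)}(v')|\le C|v-v'|\,(\phi(v)+\phi(v')).$$

**[3]** On $K$, the first two derivatives of $r(\cdot,z)$ are bounded by $F(z)\ge1$, and the second has Lipschitz constant $F(z)$. For every $m$, $EF(Z)^m<\infty$ and $\sup_{\theta\in K,u}\int F^md\nu_{\theta,u}<\infty$.

**[4]** $p$ and its derivatives up to order two are bounded and Lipschitz continuous on $K\times\mathbb R^k$.

**[5]** $\mu_{\theta,u}$ is weakly continuous in $(\theta,u)$.

**[6]** For some $\zeta\in(0,1]$, we have $\mu_{\theta,u}\{D:|De|\le t\}\le Ct^\zeta$ for all $\theta\in K$, all $u$, all $t>0$ and all unit vectors $e$.

**[7]** $\mathcal M\ne\emptyset$, and $\lambda_{\max}(h''(\theta))\ne0$ for all $\theta\in\mathcal M_0$.

The normal density and Tukey's biweight function $\rho\propto(1-|v|^2)_+^3$ satisfy [2]. In Section 2, $D=-\mathrm{Id}$ and $p(\theta,u)=h(\theta+u)$, so [3]–[6] are immediate.

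The general model of Müller and Garlipp is the case $r=E-c^l(\theta,X)$, where $\nu_{\theta,u}$ gives $(l,x)$ the weight $\gamma_lf(u+c^l(\theta,x))G_l(dx)$. Their assumptions imply [3]–[5] with constant $F$, and they imply [7] unless $h\equiv0$. The centering and decay in [2] are additional, and so is [6]. Condition [6] is not used for the sufficiency in Theorem 1 a) and b).

For $w\in\mathbb R^q$ and a symmetric $q\times q$ matrix $B$, define
$$\psi_{w,B}(v,D)=w^\top D^\top\rho'(v)+\operatorname{tr}\big(BD^\top\rho''(v)D\big).$$
Let $\langle\cdot,\cdot\rangle_\theta$ and $\|\cdot\|_\theta$ be the inner product and norm of $L^2(dv\otimes\mu_{\theta,0})$. For $\theta\in\Theta_+$, a vector $a$ and a symmetric matrix $A$, put
$$\Gamma_\theta(a,A)=\sup_{w,\ B\succeq0}\Big\{w^\top a+\operatorname{tr}(BA)-\tfrac12\|\psi_{w,B}\|_\theta^2\Big\}, \tag{2}$$
$$I(\theta)=\Gamma_\theta(h'(\theta),0),\qquad J(\theta)=\Gamma_\theta(0,h''(\theta)).$$
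Thus $I$ measures how hard it is for the noise to cancel the gradient, and $J$ how hard it is to make the Hessian negative semidefinite.

For $\theta\in\mathcal M_0$, let $V_{\theta,\delta}(t)$ be the volume of $\mathcal U_\delta(\theta)\cap\{|h'|\le t\}$, and set
$$\underline\kappa(\theta)=\lim_{\delta\downarrow0}\ \liminf_{t\downarrow0}\frac{\log(t^{-q}V_{\theta,\delta}(t))}{\log(1/t)}.$$
Define $\overline\kappa(\theta)$ in the same way with $\limsup$. The limits in $\delta$ exist by monotonicity. Since $h'$ is locally Lipschitz, $0\le\underline\kappa\le\overline\kappa\le q$.

**Theorem 1** *Assume [1]–[7].*

*a) If $\mathcal S=\emptyset$, then $\mathcal M_N$ is consistent if and only if $Ns^{k+2}/\log(1/s)\to\infty$.*

*b) If $\mathcal S\ne\emptyset$ and $h''$ is nonsingular on $\mathcal S$, then $\mathcal M_N$ is consistent if and only if $Ns^{k+4}\to\infty$.*

*c) Let $h''$ be singular at some point of $\mathcal S$, and put*
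$$\underline\lambda=\sup_{\mathcal S}\frac{\underline\kappa}J,\qquad\overline\lambda=\sup_{\mathcal S}\frac{\overline\kappa}J,\qquad\lambda_*=\liminf_{N\to\infty}\frac{Ns^{k+4}}{\log(1/s)}.$$
*Then $\mathcal M_N$ is consistent if $\lambda_*>\overline\lambda$ or $\lambda_*=\infty$, and it is not consistent if $\lambda_*<\underline\lambda$. Always $\underline\lambda>0$. Moreover, $\overline\lambda<\infty$ if $\mathcal S$ is compact, and $\underline\lambda=\overline\lambda$ if $h$ is real analytic.*

*In all three cases, if $Ns^{k+4}\to\infty$, each point of $\mathcal M$ has a neighborhood that contains exactly one point of $\mathcal M_N$ with probability tending to one.*

The next theorem says where the false maxima are. It makes no assumption on the critical points.

**Theorem 2** *Assume [1]–[6], and let $\theta\in\Theta_+$.*

*a) If $Ns^{k+2}/\log(1/s)\to\lambda\in[0,\infty)$, then $\theta$ is attained if $\lambda I(\theta)<q$ and avoided if $\lambda I(\theta)>q$.*

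*b) If $Ns^{k+2}/\log(1/s)\to\infty$, then $\theta$ is avoided if $\theta\notin\mathcal M_0$ and attained if it is a strict local maximum point of $h$. If also $Ns^{k+4}\to0$, then every point of $\mathcal M_0$ is attained.*

*c) If $Ns^{k+4}/\log(1/s)\to\lambda\in[0,\infty)$ and $\theta\in\mathcal M_0$, then $\theta$ is attained if $\lambda J(\theta)<\underline\kappa(\theta)$ and avoided if $\lambda J(\theta)>\overline\kappa(\theta)$.*

Parts a) and c) come from one integral test. From now on $\ell=\log(1/s)$, and $K',K\subset\Theta_+$ are closed balls of positive radius, with $K'$ in the interior of $K$. Put
$$\Gamma_N(\theta)=Ns^{k+2}I(\theta)+Ns^{k+4}J(\theta),\qquad\Lambda_N(K)=s^{-q}\int_Ke^{-\Gamma_N(\theta)}d\theta.$$

**Theorem 3** *Assume [1]–[6] and $Ns^{k+4}=O(\ell)$.*

*a) If $\limsup\ell^{-1}\log\Lambda_N(K)<0$, then $P(\mathcal M_N\cap K'\ne\emptyset)\to0$.*

*b) If $\liminf\ell^{-1}\log\Lambda_N(K')>0$, then $P(\mathcal M_N\cap K\ne\emptyset)\to1$.*

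The proofs rest on the following lemmata, in which [1]–[6] are assumed. We abbreviate $h_N=EH_N$, $v_\theta=r(\theta,Z)/s$, $D_\theta=D(\theta,Z)$ and $F=F(Z)$.

**Lemma 3** *The following holds uniformly in $\theta,\theta'\in K$.*

*a) $h_N-h=O(s)$, $h_N'-h'=o(s)$ and $h_N''-h''=O(s)$.*

*b) $E[F^m\phi(v_\theta)]\le C_ms^k$ for every $m$. If $\chi$ is continuous and $|\chi(v,D)|\le C\phi(v)(1+|D|)^m$, then*
$$s^{-k}E\chi(v_\theta,D_\theta)\to\iint\chi\,dv\,d\mu_{\theta,0},$$
*and the limit is continuous in $\theta$.*

*c) If $R\ge1$ and $Rs\le|\theta-\theta'|\le1/R$, then $E[F^4\phi(v_\theta)\phi(v_{\theta'})]\le Cs^kR^{-\zeta/4}$.*

**Lemma 4** *a) There is $c>0$ with $\|\psi_{w,B}\|_\theta^2\ge c(|w|^2+|B|^2)$ for $\theta\in K$ and $B\succeq0$. The supremum in (2) is a maximum, and it is continuous in $(\theta,a,A)$.*

*b) For $x,y\ge0$,*
$$\Gamma_\theta(xa,yA)=\tfrac12x^2a^\top\Sigma(\theta)^{-1}a+y^2\Gamma_\theta(0,A),$$
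*where $w^\top\Sigma(\theta)w=\|\psi_{w,0}\|_\theta^2$. Further, $\Gamma_\theta(0,A)>0$ if and only if $\lambda_{\max}(A)>0$.*

*c) Given $\theta,a,A$ and $\sigma>0$, there is $\psi=-\psi_{w,B}$ with $\frac12\|\psi\|_\theta^2<\Gamma_\theta(a,A)+\sigma$ such that*
$$G(t)=a^\top t+\tfrac12t^\top At+\iint\psi(v,D)\,\rho(v+Dt)\,dv\,\mu_{\theta,0}(dD)$$
*has a strict local maximum at $t=0$.*

The next three lemmata control the standardized noise
$$W_j(\theta)=\sqrt{Ns^k}\ s^j\big(H_N^{(j)}(\theta)-EH_N^{(j)}(\theta)\big),\qquad j=0,1,2.$$

**Lemma 5** *Consider $t\mapsto W_j(\theta+st)$ on $|t|\le1$. Each moment of its supremum norm and of its Hölder constant of order $1/2$ is bounded, uniformly in $\theta\in K'$ and large $N$. This remains true, uniformly in $Q$, if the sample and the centering use a law $Q$ whose density with respect to the law of $Z$ is at most $2$.*

**Lemma 6** *Let $Ns^{k+2}\ge1$ and $T=N^{1/(4k+8)}$.*

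*a) Let $1\le\omega\le\log N$. Uniformly in $\theta\in K$, $x\in\mathbb R$ and $(w,B)$ in a bounded set,*
$$P\Big(\max_nF(Z_n)\le T,\ -w^\top W_1(\theta)-\operatorname{tr}(BW_2(\theta))\ge x\sqrt\omega\Big)\le\exp\Big\{-\omega\big(x-\tfrac12\|\psi_{w,B}\|_\theta^2-o(1)\big)\Big\}.$$

*b) $\sup_{K'}|H_N-h|\to0$ in probability. For $j=1,2$, the same holds for $H_N^{(j)}-h^{(j)}$ if $Ns^{k+2j}/\ell\to\infty$.*

**Lemma 7** *Let $Ns^{k+4}\to\infty$, and let $h''(\theta_0)$ be nonsingular at $\theta_0\in\mathcal M_0$. Then there is $\delta>0$ such that, with probability tending to one, $\mathcal U_\delta(\theta_0)$ contains at most one point of $\mathcal M_N$, and none unless $h''(\theta_0)$ is negative definite.*

The last two lemmata produce false maxima.

**Lemma 8** *Let $\omega=\omega_N\to\infty$, $\omega=o(Ns^k)$ and $Ns^{k+4}=O(\omega)$. Let $\mathcal T_N\subset K'$ be nonempty finite sets on which $\Gamma_N\le c_N$, where $c_N=O(\omega)$. Put $P_N=P(\mathcal M_N\cap\mathcal U_s(\mathcal T_N)\ne\emptyset)$.*

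*a) $P_N\ge\exp(-c_N-o(\omega))$.*

*b) Suppose that distinct points of $\mathcal T_N$ satisfy $R_Ns\le|\theta-\theta'|\le1/R_N$, where $R_N>1$ and $\omega=O(\log R_N)$. If $\liminf(\log|\mathcal T_N|-c_N)/\omega>0$, then $P_N\to1$.*

**Lemma 9** *a) If $Ns^{k+2}=O(1)$, every point of $\Theta_+$ is attained. If $Ns^{k+4}\to0$, every point of $\mathcal M_0$ is attained.*

*b) If $Ns^{k+4}=O(1)$ and $\theta_0\in\mathcal M_0$, then $\liminf P(\mathcal M_N\cap\mathcal U_s(\theta_0)\ne\emptyset)>0$.*

## 6 Application to the choice of the scale

Under [2]–[7], Theorem 1 settles all scales $s=cN^{-\gamma}$ with $0<\gamma<1/k$. If $\mathcal S$ is empty, consistency holds exactly for $\gamma<1/(k+2)$. Otherwise it holds exactly for $\gamma<1/(k+4)$.

Consider the search for lines in the plane, as in edge identification, so that $q=2$ and $k=1$. Suppose that $\mathcal S\ne\emptyset$. The condition of Müller and Garlipp is $\gamma<1/13$. The results of Section 5 give the following picture.

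* For $\gamma<1/5$, the method is consistent.
* For $\gamma=1/5$, the usual order in univariate density estimation, each point of $\mathcal S$ produces a false line with probability bounded away from zero.
* For $1/5<\gamma<1/3$, the attained points are exactly the critical points of $h$ in $\Theta_+$.
* For $1/3\le\gamma<1$, every point of $\Theta_+$ is attained.

For $\gamma<1/3$, Lemma 6 shows that a false maximum near a saddle $\theta$ has height close to $h(\theta)$. Ranking the maxima by height will therefore prefer it to any true cluster lower than that saddle.

Some cases remain open. Theorem 1 c) does not decide finite values $\underline\lambda\le\lambda_*\le\overline\lambda$, which for analytic $h$ is at most one value. Theorem 2 has corresponding boundary cases. We also do not treat random scales, bounded $Ns^k$, or discrete designs in classical regression.

## 7 Appendix: Proofs

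The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $\theta$. All arguments remain valid when $N$ runs through a subsequence.

**Proof of Lemma 1.** Take $z=(l,x,E)$ and $F=1+|x|$. The measure $\nu_{\theta,u}$ gives $(l,x)$ the weight $\gamma_lf(u+\tilde x^\top(\theta-\beta_l))G_l(dx)$, and $D=-\tilde x^\top$. Conditions [3]–[5] follow from the bounds on $f$, the moments of $G_l$ and dominated convergence.

For [6], write $e=(e_1,e_2)$ with $e_1\in\mathbb R$. It suffices to bound $G_l\{|e_1+e_2^\top x|\le t\}$ for small $t$. Put $y=t^{-1/(2q)}$, so that $G_l\{|x|>y\}\le C/y$. If $|e_2|\ge\sqrt t$, the part of the set in $\{|x|\le y\}$ has volume at most $C\sqrt t\,y^{q-2}=Ct^{1/q}$. If $|e_2|<\sqrt t$, this part is empty, because $|e_1+e_2^\top x|\ge\sqrt{1-t}-t^{1/4}>t$ there. So $\zeta=1/(2q)$ works. □

**Proof of Lemma 2.** Let $f_0$ be the density of $E$. The density $g(z)=Ef_0(z-S)$ of $Z$ is continuous. It decreases faster than every power, since $1+|z|\le(1+|z-S|)(1+|S|)$. Take for $\nu_{\theta,u}$ the surface measure on $\{a(\alpha)^\top z=b+u\}$, weighted by $g$.

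Write the points of this hyperplane as $z=(b+u)a(\alpha)+O(\alpha)y$, where the columns of $O(\alpha)$ are a locally continuous orthonormal basis of $a(\alpha)^\perp$. Then $|z|\ge|y|$. This gives [3] with $F=C(1+|z|)$, and [5] by dominated convergence. Condition [4] follows from $p(\theta,u)=Ef(b+u-a(\alpha)^\top S)$, where $f$ is the one-dimensional marginal of $f_0$.

For [6], write $e=(e_1,e_2)$ with $e_2\in\mathbb R$. Then $De=w^\top z-e_2$, where $w=a'(\alpha)e_1$ is orthogonal to $a(\alpha)$ and $|w|\ge c|e_1|$. If $|w|\ge\sqrt t$, the set $\{|De|\le t\}$ is a slab of width at most $2\sqrt t$ in the hyperplane. If $|w|<\sqrt t$ and $t$ is small, then $|e_2|\ge1/2$, and the set lies in $\{|z|\ge c/\sqrt t\}$. In both cases its measure is at most $C\sqrt t$. □

**Proof of Lemma 3.** a) We have $h_N(\theta)=\int\rho(v)p(\theta,sv)\,dv$, and by [4] this may be differentiated twice under the integral. Lipschitz continuity gives the two bounds $O(s)$. For the gradient, the term linear in $sv$ integrates to zero by [2]. The remainder is at most $Cs\int\phi(v)\min(|v|,s|v|^2)\,dv=o(s)$.

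b) The first expectation equals $s^k\int\phi(v)\int F^md\nu_{\theta,sv}\,dv$, so [3] applies. Similarly,
$$s^{-k}E\chi(v_\theta,D_\theta)=\iint\chi(v,D)\,\mu_{\theta,sv}(dD)\,dv.$$
For fixed $v$, the inner integral is continuous in $(\theta,s)\in K\times[0,1]$, by [5] and the uniform integrability given by [3]. It is bounded by $C\phi(v)$. Hence the double integral is uniformly continuous on $K\times[0,1]$.

c) Put $x=\sqrt R$ and $\theta'-\theta=de$ with $d>0$, $|e|=1$. By b), each of the events $|v_\theta|>x$, $|v_{\theta'}|>x$ and $F>x$ contributes at most $Cs^k/x$. Outside these events, Taylor's formula gives
$$|D_\theta e|\le2xs/d+Cxd\le C/x.$$
By [6], $E[\phi(v_\theta)1\{|D_\theta e|\le C/x\}]\le Cs^kx^{-\zeta}$. The Cauchy–Schwarz inequality and b) with $m=8$ bound the remaining contribution by $Cs^kx^{-\zeta/2}$. □

**Proof of Lemma 4.** The Fourier transforms in $v$ of $\psi_{w,0}$ and $\psi_{0,B}$ are
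$$i(\xi^\top Dw)\hat\rho(\xi)\qquad\text{and}\qquad-(\xi^\top DBD^\top\xi)\hat\rho(\xi).$$
By Plancherel's formula, the real number $\langle\psi_{w,0},\psi_{0,B}\rangle_\theta$ is purely imaginary, so it vanishes.

The measure $\mu_{\theta,0}$ has mass $h(\theta)>0$. By [6], for each $e\ne0$ we have $\xi^\top De\ne0$ for almost all $(\xi,D)$. Since $\hat\rho\neq0$ near the origin, Plancherel's formula also gives
$$\|\psi_{w,0}\|_\theta>0,\qquad\langle\psi_{0,B},\psi_{0,B'}\rangle_\theta>0\qquad\text{for }w\ne0\text{ and nonzero }B,B'\succeq0. \tag{3}$$
These forms are continuous in $\theta$ by Lemma 3 b), and compactness yields the lower bound in a). So, locally in $(\theta,a,A)$, the supremum in (2) may be restricted to a fixed compact set. This proves a).

By orthogonality, (2) splits into a maximum over $w$ and a maximum over $B$. Each is homogeneous of degree two. The second is positive exactly when $\operatorname{tr}(BA)>0$ for some $B\succeq0$. This proves b).

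For c), let $(w,B)$ be a maximizer in (2). Varying $w$, and varying $B$ in the direction $ee^\top$, gives for all $e$
$$a^\top e=\langle\psi_{w,B},\psi_{e,0}\rangle_\theta,\qquad e^\top Ae\le\langle\psi_{w,B},\psi_{0,ee^\top}\rangle_\theta.$$
Scaling $(w,B)$ gives
$$w^\top a+\operatorname{tr}(BA)=\|\psi_{w,B}\|_\theta^2=2\Gamma_\theta(a,A). \tag{4}$$
Take $\psi=-\psi_{w,B+\tau\mathrm{Id}}$ with $\tau>0$ so small that the required norm bound holds. The function $G$ is $C^2$ by dominated convergence. We have $G'(0)^\top e=a^\top e+\langle\psi,\psi_{e,0}\rangle_\theta=0$, and by (3), for $e\neq0$,
$$e^\top G''(0)e=e^\top Ae+\langle\psi,\psi_{0,ee^\top}\rangle_\theta\le-\tau\langle\psi_{0,\mathrm{Id}},\psi_{0,ee^\top}\rangle_\theta<0.\qquad□$$

**Proof of Lemma 5.** The variable $\sqrt{Ns^k}\,W_j(\theta)$ is a sum of $N$ independent centered copies of $y_j(\theta)$, where
$$y_0=\rho(v_\theta),\qquad y_1=D_\theta^\top\rho'(v_\theta),\qquad y_2=D_\theta^\top\rho''(v_\theta)D_\theta+s\sum_{i=1}^k\rho_i'(v_\theta)\,r_i''(\theta,Z). \tag{5}$$
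By [2] and [3],
$$|y_j(\theta)|\le CF^2\phi(v_\theta),\qquad|y_j(\theta)-y_j(\theta')|\le CF^3\frac{|\theta-\theta'|}s\big(\phi(v_\theta)+\phi(v_{\theta'})\big).$$
Rosenthal's (1970) inequality states that, for centered independent identically distributed $X_n$ and $m\ge2$,
$$E\Big|\sum_n X_n\Big|^m\le C_m\big\{(NE|X_1|^2)^{m/2}+NE|X_1|^m\big\}.$$
Using Lemma 3 b), $\phi^m\le\phi$ and $Ns^k\ge1$, we get
$$E|W_j(\theta)|^m\le C_m,\qquad E|W_j(\theta+st)-W_j(\theta+st')|^m\le C_m|t-t'|^m$$
for $t,t'\in[-1,1]^q$. Under $Q$, the absolute moments of the uncentered summands and of their increments grow by a factor of at most $2$, so the same bounds hold. For $m>2q$, Kolmogorov's criterion (Revuz and Yor 1999, Theorem I.2.1) bounds the $m$-th moment of the Hölder constant of order $1/2$ in terms of $C_m$, $m$ and $q$. The bound for the supremum follows. □

We record a consequence. For $\tau\in(0,1]$, let $\Omega_N(\tau)$ be the event that $\max_nF(Z_n)\le T=N^{1/(4k+8)}$, that $\sup_{K'}|W_0|\le s^{-1/2}$, and that
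$$|W_j(\theta)-W_j(\theta')|\le1\qquad\text{for }j=1,2,\ \theta\in K',\ |\theta-\theta'|\le s^{1+\tau}.$$
Take an $s/2$-net of $K'$ with $O(s^{-q})$ points. By Markov's inequality with a high moment, all the norms in Lemma 5 at these points are at most $s^{-\tau/2}$, with probability tending to one. Also $NP(F>T)\to0$ by [3]. Hence
$$P(\Omega_N(\tau))\to1. \tag{6}$$

**Proof of Lemma 6.** a) Put $\epsilon=(\omega/(Ns^k))^{1/2}$. Since $Ns^k\ge N^{2/(k+2)}$, we have $\epsilon T^2\to0$. Let $g=-w^\top y_1-\operatorname{tr}(By_2)$ and $\bar g=g1\{F\le T\}$. Then $|\bar g|\le CT^2$. By (5) and Lemma 3 b), with $m$ large,
$$N\epsilon^2E\bar g^2=\omega\big(\|\psi_{w,B}\|_\theta^2+o(1)\big),\qquad N\epsilon E|g-\bar g|\le CNT^{-m}\to0.$$
The event in question therefore implies $\epsilon\sum_n(\bar g(Z_n)-E\bar g)\ge x\omega-o(1)$. Moreover,
$$E\exp\{\epsilon(\bar g-E\bar g)\}\le\exp\big\{\tfrac12\epsilon^2E\bar g^2\,e^{C\epsilon T^2}\big\}.$$
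The exponential Markov inequality gives a).

b) On $\Omega_N(1)$ we have $\sup_{K'}|H_N-h_N|\le s^{-1/2}(Ns^k)^{-1/2}\le s^{1/2}$. With Lemma 3 a), this is the first claim.

Next apply a) with $\omega=\log N$ and a large constant $x$ to each entry of $\pm W_1$ and $\pm W_2$, on an $s^2$-net of $K'$ with $O(N^{2q})$ points. Together with (6), this gives $\sup_{K'}|W_j|=O_P(\sqrt{\log N})$ for $j=1,2$.

Finally, $Ns^{k+2j}/\ell\to\infty$ implies $Ns^{k+2j}/\log N\to\infty$. Indeed, for each $N$ either $Ns^{k+2j}\ge\sqrt N$ or $\log N\le2(k+2j)\ell$. Lemma 3 a) completes the proof. □

**Proof of Lemma 7.** Put $b_N=Ns^{k+4}$. By nonsingularity and Lemma 3 a), there is $\delta>0$ such that, for large $N$,
$$|h_N'(\theta)|\ge c|\theta-\theta_0|\qquad\text{for }s\le|\theta-\theta_0|\le\delta.$$
Cover this annulus by those balls of radius $s$ with centers $\theta_0+si/\sqrt q$, $i\in\mathbb Z^q$, that meet it. If $H_N'$ vanishes at a point $\theta$ of the annulus in the $i$-th ball, then
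$$|W_1(\theta)|\ge c\sqrt{b_N}\,|\theta-\theta_0|/s\ge c'\sqrt{b_N}\,(1+|i|).$$
By Lemma 5 with $m>q$, the probability that this happens for some $i$ is at most $Cb_N^{-m/2}\sum_i(1+|i|)^{-m}\to0$.

On $\mathcal U_s(\theta_0)$, Lemmata 3 and 5 give
$$\sup|H_N''-h''(\theta_0)|\le O(s)+b_N^{-1/2}\sup|W_2|\to0$$
in probability. If $h''(\theta_0)$ is negative definite, $H_N$ is thus strictly concave on this ball with probability tending to one. Otherwise $h''(\theta_0)$ has a positive eigenvalue, and with probability tending to one so has $H_N''$ throughout the ball. □

For a given sequence $\omega$ we use from now on the notation
$$\epsilon=\Big(\frac\omega{Ns^k}\Big)^{1/2},\qquad a_N(\theta)=\frac s\epsilon h'(\theta),\qquad A_N(\theta)=\frac{s^2}\epsilon h''(\theta).$$
The condition $Ns^{k+4}=O(\omega)$ means $s^2=O(\epsilon)$. By Lemma 4 b),
$$\Gamma_N(\theta)=\omega\,\Gamma_\theta(a_N(\theta),A_N(\theta)). \tag{7}$$

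**Proof of Lemma 8.** *1. Reduction.* By (7) and $s^2=O(\epsilon)$, the triples $(\theta,a_N(\theta),A_N(\theta))$ with $\theta\in\mathcal T_N$ stay in a bounded set. Divide this set into cells of diameter at most $1/\omega$, whose number is bounded by a power of $\omega$. Keep only the points of $\mathcal T_N$ that belong to the fullest cell. This lowers $\log|\mathcal T_N|$ by $o(\omega)$.

It suffices to prove the assertions along a further subsequence of any given subsequence. We may thus assume that the triples converge uniformly to some $(\theta_*,a,A)$, and that $c_N/\omega\to c_*$. By continuity, $\Gamma_{\theta_*}(a,A)\le c_*$.

Fix $\sigma>0$ and take $\psi$ and $G$ from Lemma 4 c) for this triple. Choose $t_0\in(0,1)$ with $G(0)>\max_{|t|=t_0}G(t)$. All limits below are uniform in $\theta\in\mathcal T_N$.

*2. The perturbed laws.* Define
$$g_\theta=\psi(v_\theta,D_\theta)\,1\{F\le\epsilon^{-1/4}\},\qquad\Delta_\theta=\epsilon(g_\theta-Eg_\theta).$$
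Then $|\Delta_\theta|\le C\sqrt\epsilon\to0$. So for large $N$, $1+\Delta_\theta$ is the density of a law $Q_\theta$ with respect to the law of $Z$, and it is at most $2$.

By Lemma 3 b), $E|g_\theta|=O(s^k)$. Removing the indicator changes $Eg_\theta^2$, or the expectation of $g_\theta$ times a bounded function, by $O(\epsilon^{1/4}s^k)$. Therefore
$$NE\Delta_\theta^2=\omega\big(\|\psi\|_{\theta_*}^2+o(1)\big). \tag{8}$$

*3. Under $Q_\theta$ there is a maximum near $\theta$.* For $|t|\le1$, Lemma 3 a) and $s^2=O(\epsilon)$ give, uniformly in $t$,
$$\epsilon^{-1}\big(h_N(\theta+st)-h_N(\theta)\big)\to a^\top t+\tfrac12t^\top At.$$
Since $|v_{\theta+st}-v_\theta-D_\theta t|\le CsF$ and $\rho$ is Lipschitz continuous, Lemma 3 b) gives
$$\begin{aligned}\epsilon^{-1}\big(E_{Q_\theta}H_N(\theta+st)-h_N(\theta+st)\big)&=s^{-k}E[g_\theta\,\rho(v_{\theta+st})]+O(s^k)\\&\to\iint\psi(v,D)\rho(v+Dt)\,dv\,\mu_{\theta_*,0}(dD).\end{aligned}$$
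This is also uniform in $t$, because the main term has Lipschitz constant at most $Cs^{-k}E[|g_\theta|F]\le C$ in $t$. Finally,
$$\epsilon^{-1}(H_N-E_{Q_\theta}H_N)(\theta+st)=W_0(\theta+st)/\sqrt\omega$$
tends to zero in $Q_\theta^N$-probability, uniformly in $t$, by Lemma 5. Adding the three terms,
$$\sup_{|t|\le1}\big|\epsilon^{-1}(H_N(\theta+st)-h_N(\theta))-G(t)\big|\to0\qquad\text{in }Q_\theta^N\text{-probability}.$$
Hence the event
$$\mathcal E_\theta=\Big\{H_N(\theta)>\max_{|t|=t_0}H_N(\theta+st)\Big\}$$
has $Q_\theta^N$-probability tending to one. On this event, the maximum of $H_N$ over the closed ball of radius $st_0$ around $\theta$ is taken in the interior. So $\mathcal M_N$ meets $\mathcal U_s(\theta)$.

*4. Return to the original law.* Let $L_\theta=\prod_n(1+\Delta_\theta(Z_n))$. Under $Q_\theta^N$, the mean of $\log L_\theta$ is
$$NE[(1+\Delta_\theta)\log(1+\Delta_\theta)]=(\tfrac12+o(1))NE\Delta_\theta^2,$$
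and its variance is at most $CNE\Delta_\theta^2=O(\omega)$. By (8) and Chebyshev's inequality, the event
$$\mathcal E'_\theta=\mathcal E_\theta\cap\{L_\theta\le e^{(c_*+2\sigma)\omega}\}$$
also has $Q_\theta^N$-probability tending to one. Thus
$$P_N\ge P(\mathcal E_\theta')\ge e^{-(c_*+2\sigma)\omega}\,Q_\theta^N(\mathcal E_\theta').$$
Since $\sigma$ is arbitrary, a) follows.

For b), choose $2\sigma<\liminf(\log|\mathcal T_N|-c_N)/\omega$. The set $\mathcal T_N$ eventually has two points, so $s\le R_N^{-2}$. For distinct $\theta,\theta'\in\mathcal T_N$, Lemma 3 c) gives
$$N|E\Delta_\theta\Delta_{\theta'}|\le C\omega\,(R_N^{-\zeta/4}+s^k)\to0.$$
Consequently $EL_\theta L_{\theta'}=(1+E\Delta_\theta\Delta_{\theta'})^N\le1+o(1)$. The average $\bar L=|\mathcal T_N|^{-1}\sum_\theta L_\theta1_{\mathcal E_\theta'}$ therefore satisfies $E\bar L\to1$ and
$$E\bar L^2\le\frac{e^{(c_*+2\sigma)\omega}}{|\mathcal T_N|}+1+o(1)\to1.$$
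By the Cauchy–Schwarz inequality, $P_N\ge P(\bar L>0)\ge(E\bar L)^2/E\bar L^2\to1$. □

**Proof of Lemma 9.** a) Let $\theta_0$ be the point in question. In both cases $Ns^{k+4}\to0$. Choose integers $R_N\to\infty$ so slowly that, for large $N$,
$$R_N^3s\le1,\qquad R_N^4Ns^{k+4}\le1,\qquad\omega:=\log R_N=o(Ns^k).$$
For a unit vector $e$, let $\mathcal T_N=\{\theta_0+jR_Ns\,e:1\le j\le R_N\}$. These points lie within $R_N^2s\le1/R_N$ of $\theta_0$ and have the separation required in Lemma 8 b).

The function $\Gamma_N$ is bounded on $\mathcal T_N$. This is clear in the first case. In the second case it follows from $I(\theta)\le C|\theta-\theta_0|^2\le CR_N^4s^2$. Since $\log|\mathcal T_N|=\omega$, Lemma 8 b) applies.

b) Let $\mathcal T_N=\{\theta_0\}$, so that $\Gamma_N(\theta_0)=Ns^{k+4}J(\theta_0)=O(1)$. Suppose that $P_N\to0$ along a subsequence. Take $\omega=\min\{\log(1/P_N),\sqrt{Ns^k}\}$. Then $P_N\le e^{-\omega}$, while Lemma 8 a) gives $P_N\ge e^{-o(\omega)}$. This is a contradiction. □

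**Proof of Theorem 3.** We take $\omega=\ell$.

a) For some $\sigma\in(0,1)$ and all large $N$, $\Lambda_N(K)\le s^\sigma$. On the other hand, $\Lambda_N(K)\ge cs^{-q}\exp(-CNs^{k+2})$. Hence $Ns^{k+2}\ge1$ eventually, so that $\ell\le\log N$ and Lemma 6 is available.

Put $\tau=\sigma/(4q)$ and $M=2q+1$. Tile $\mathbb R^q$ by closed cubes of diameter $s^{1+\tau}$. The $O(s^{-q(1+\tau)})$ cubes that meet $K'$ lie in $K$ for large $N$. In the $i$-th of them, choose a point $\theta_i$ at which $\Gamma_N$ is largest.

Suppose that $\Omega_N(\tau)$ occurs and that this cube contains a point $\hat\theta\in\mathcal M_N\cap K'$. Then $H_N'(\hat\theta)=0$ and $H_N''(\hat\theta)\preceq0$, that is,
$$-W_1(\hat\theta)/\sqrt\ell=(s/\epsilon)\,h_N'(\hat\theta),\qquad-W_2(\hat\theta)/\sqrt\ell\succeq(s^2/\epsilon)\,h_N''(\hat\theta).$$
Lemma 3 a), $s^2=O(\epsilon)$ and the definition of $\Omega_N(\tau)$ give
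$$-W_1(\theta_i)/\sqrt\ell=a_N(\theta_i)+o(1),\qquad-W_2(\theta_i)/\sqrt\ell\succeq A_N(\theta_i)-o(1)\,\mathrm{Id}, \tag{9}$$
with deterministic error bounds that are uniform in $i$.

Let $(w,B)$ be a maximizer in (2) for $(\theta_i,a_N(\theta_i),A_N(\theta_i))$. By (7), the maximum is $\Gamma_N(\theta_i)/\ell$. If this exceeds $M$, multiply $(w,B)$ by $(M\ell/\Gamma_N(\theta_i))^{1/2}$. By (4), the resulting pair satisfies $\|\psi_{w,B}\|_{\theta_i}^2\le2M$ and
$$w^\top a_N(\theta_i)+\operatorname{tr}(BA_N(\theta_i))-\tfrac12\|\psi_{w,B}\|_{\theta_i}^2\ge\min\{\Gamma_N(\theta_i)/\ell,\,M\}.$$
These pairs are bounded by Lemma 4 a), and $B\succeq0$. So by (9) and Lemma 6 a), the event under consideration has probability at most $e^{o(\ell)}(e^{-\Gamma_N(\theta_i)}+s^M)$.

By the choice of $\theta_i$, the number $e^{-\Gamma_N(\theta_i)}$ is at most the average of $e^{-\Gamma_N}$ over the cube. Summing over $i$ and using (6),
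$$P(\mathcal M_N\cap K'\ne\emptyset)\le o(1)+Ce^{o(\ell)}\big(s^{-q\tau}\Lambda_N(K)+s^{M-q(1+\tau)}\big)\to0.$$

b) Along the indices with $Ns^{k+2}<1$, Lemma 9 a) gives the claim. So let $Ns^{k+2}\ge1$, which implies $\ell=o(Ns^k)$. For some $\sigma\in(0,1)$ and all large $N$, $\Lambda_N(K')\ge e^{\sigma\ell}$. Put $\tau=\sigma/(4q)$.

The points with $\Gamma_N>q\ell$ contribute $O(1)$ to $\Lambda_N(K')$. Split the rest of $K'$ into $O(\ell s^{-q\tau})$ measurable sets of diameter at most $s^\tau$, on each of which $\lceil\Gamma_N\rceil$ is constant. One of these sets, say $U_N$, with value $c_N\le q\ell+1$, satisfies
$$s^{-q}\operatorname{vol}(U_N)\,e^{-c_N}\ge e^{(\sigma-q\tau-o(1))\ell}.$$
Let $\mathcal T_N$ be a maximal $s^{1-\tau}$-separated subset of $U_N$. Then $|\mathcal T_N|\ge c\operatorname{vol}(U_N)s^{-q(1-\tau)}$, and hence
$$\log|\mathcal T_N|-c_N\ge(\sigma-2q\tau-o(1))\ell=(\sigma/2-o(1))\ell.$$
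Lemma 8 b) with $R_N=s^{-\tau}$ completes the proof. □

**Proof of Theorem 2.** Let $K'$ and $K$ be the closed balls around $\theta$ with radii $\delta$ and $2\delta$, where $\delta$ is small.

a) Here $Ns^{k+4}/\ell\to0$, and $\Gamma_N/\ell\to\lambda I$ uniformly on $K$. So all limit points of $\ell^{-1}\log\Lambda_N(K)$ and of $\ell^{-1}\log\Lambda_N(K')$ lie between $q-\lambda\max_KI$ and $q-\lambda\min_KI$. Since $I$ is continuous, Theorem 3 applies for every sufficiently small $\delta$.

b) By Lemma 6 b), $H_N\to h$ and $H_N'\to h'$ in probability, uniformly on $K'$. If $h'(\theta)\ne0$, then $H_N'$ has no zero in $K'$ with probability tending to one. If $\theta$ is a strict local maximum point, then $H_N(\theta)>\max_{\partial K'}H_N$ with probability tending to one, so $H_N$ has a local maximum inside $K'$. The last statement is Lemma 9 a).

c) Put $b_N=Ns^{k+4}=(\lambda+o(1))\ell$. By Lemma 4, $c|h'|^2\le I\le C|h'|^2$ on $K$. Where $|h'|\le s/\ell$, we have $Ns^{k+2}I\le Cb_N/\ell^2\to0$. Hence
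$$\Lambda_N(K')\ge s^{-q}V_{\theta,\delta}(s/\ell)\exp\{-o(1)-b_N\max_KJ\},$$
and $\liminf\ell^{-1}\log\Lambda_N(K')\ge\underline\kappa(\theta)-\lambda\max_KJ$. If $\lambda J(\theta)<\underline\kappa(\theta)$, this is positive for all small $\delta$, and Theorem 3 b) shows that $\theta$ is attained.

If $\lambda J(\theta)>\overline\kappa(\theta)$, then $\lambda>0$. Splitting $K$ according to whether $|h'|\le s\ell$, we get
$$\Lambda_N(K)\le s^{-q}V_{\theta,2\delta}(s\ell)\exp\{-b_N\min_KJ\}+Cs^{-q}\exp\{-cb_N\ell^2\}.$$
For small $\delta$, both terms are eventually bounded by a positive power of $s$. Theorem 3 a) shows that $\theta$ is avoided. □

**Proof of Theorem 1.** *1. A local form of consistency.* By [7], $h''$ is negative definite on $\mathcal M$ and has a positive eigenvalue on $\mathcal S$. In particular, $J>0$ on $\mathcal S$. An accumulation point of $\mathcal M$ in $\Theta_+$ would be a critical point with $\lambda_{\max}(h'')\le0$. By [7] it would be nondegenerate, hence an isolated critical point, which is impossible.

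Thus $\mathcal M$ has finitely many points in each compact subset of $\Theta_+$. Since the set $K\setminus\mathcal U_\delta(\mathcal M)$ in (1) is compact, consistency holds if and only if every point of $\mathcal M$ is attained and every point of $\Theta_+\setminus\mathcal M$ is avoided.

*2. Sufficiency.* Each of the stated conditions implies $Ns^{k+2}/\ell\to\infty$. By Theorem 2 b), the points of $\mathcal M$ are attained and the noncritical points are avoided. This settles case a). In case b), the points of $\mathcal S$ are avoided by Lemma 7. That lemma also gives the final statement of the theorem.

In case c), it suffices to prove (1) along subsequences on which $Ns^{k+4}/\ell$ has a limit $\lambda\le\infty$. If $\lambda<\infty$, then $\lambda>\overline\lambda$, and the points of $\mathcal S$ are avoided by Theorem 2 c). If $\lambda=\infty$, then $H_N''\to h''$ locally uniformly in probability by Lemma 6 b). The points of $\mathcal S$ are then avoided because $\lambda_{\max}(h'')>0$ there.

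*3. Necessity.* Consistency passes to subsequences. If the condition in a) fails, then $Ns^{k+2}/\ell\to\lambda<\infty$ along a subsequence. The function $I$ is continuous and vanishes on $\mathcal M\neq\emptyset$. So some $\theta\in\Theta_+\setminus\mathcal M$ has $\lambda I(\theta)<q$, and it is attained by Theorem 2 a).

If the condition in b) fails, then $Ns^{k+4}$ is bounded along a subsequence. By Lemma 9 b), no point of $\mathcal S$ is avoided.

If $\lambda_*<\underline\lambda$ in c), then some $\theta\in\mathcal S$ has $\lambda_*J(\theta)<\underline\kappa(\theta)$. By Theorem 2 c), it is attained along a subsequence on which $Ns^{k+4}/\ell\to\lambda_*$.

*4. The constants.* Let $\theta\in\mathcal S$ and $h''(\theta)e=0$ with $|e|=1$. Since $h''$ is locally Lipschitz,
$$|h'(\theta+x+ye)|\le C(|x|+y^2)$$
for small $x\perp e$ and small $y\in\mathbb R$. So $V_{\theta,\delta}(t)\ge ct^{q-1/2}$ for small $t$. This gives $\underline\kappa(\theta)\ge1/2$ and $\underline\lambda>0$. If $\mathcal S$ is compact, then $\overline\lambda\le q/\min_{\mathcal S}J<\infty$.

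Finally, let $h$ be real analytic. For small $\delta$, the sets $\mathcal U_\delta(\theta)\cap\{|h'|\le t\}$, $0<t<1$, are the fibers of a bounded globally subanalytic set. By the theorem of Comte et al. (2000), the volume of such fibers is a polynomial in finitely many globally subanalytic functions of $t$ and their logarithms. These functions have convergent Puiseux expansions at $0$. Since $V_{\theta,\delta}(t)>0$, it follows that $V_{\theta,\delta}(t)\sim ct^a\log(1/t)^b$ as $t\downarrow0$, for some $a$ and $b$. Hence $\underline\kappa=\overline\kappa$ and $\underline\lambda=\overline\lambda$. □
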